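\documentclass{article}
\usepackage{amsmath,amssymb}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}

\newtheorem{ass}{Assumption}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{rmk}{Remark}
\newenvironment{proof}{\textbf{Proof:}}{\hfill$\blacksquare$\par\medskip}
\newcommand{\NRG}{N_{\tt RG}}
\newcommand{\NM}{N_{\tt MPC}}

\title{\LARGE\bf Nearly Sharp Settling Time Bounds for Reference-Governed Input-Constrained MPC with One Constraint Test per Step}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies how fast the RGMPC scheme of Castroviejo-Fernandez, Leung and Kolmanovsky can bring a disturbance-free linear system to a constant set-point. A new rule for the reference increments is given. It uses at most one input constrained MPC solution and one pass/fail constraint test per step. Recursive feasibility and finite-time convergence of the reference hold for compact, possibly nonconvex, constraints that leave a margin along the segment leading to the set-point. The settling time is compared with the time $T^*$ of the fastest monotone reference sequence on that segment which starts from rest and stays in a convex invariant set of unsaturated admissible responses. If the tuning parameter $\chi$ of the rule is at least a shape ratio of this set, the excess over $T^*$ is at most of order $\chi^{2/3}(T^*)^{1/3}+\chi$, up to logarithms, for a fixed contraction rate and test horizon. In the worst case, no pass/fail rule can improve either exponent in the first term, and the restriction to unsaturated responses cannot be dropped. In an example, the new rule needs $(2+o(1))H\log H$ steps, while every tuning of the original rule needs at least $H^2/4$.
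\end{abstract}

\section{Introduction}

Model Predictive Control (MPC) is inexpensive when its horizon is short and only the inputs are constrained. Such a controller, referred to as uMPC, needs a separate mechanism to protect the state constraints. A Reference Governor (RG) \cite{survey} provides one by slowing down the reference command. The scalar RG \cite{gkt} takes the largest admissible increment at each step. The Incremental Reference Governor (IRG) \cite{irg} tries a single increment and checks it by prediction, as in \cite{bemporad}.

The RGMPC scheme of \cite{source} combines uMPC with an IRG in a way that needs one uMPC solution per step. Theorem~1 of \cite{source} states that, for convex constraints and a strictly admissible set-point, the reference converges in finite time and the state converges asymptotically. Related work treats disturbances \cite{robust}, several tests per step \cite{multistep}, inexact optimization \cite{inexact,compgov}, state constrained MPC \cite{feasgov} and, recently, known unions of polytopes \cite{unions}. To our knowledge, none of these results compares the convergence time with the shortest one that a choice of increments could achieve. The gap can be large. We show that the rule of \cite{source} can nearly square that time, and that even the scalar RG can lose a constant factor.

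In this paper we keep the prediction, the test and the fallback of \cite{source} and replace the selection of the increments. The new rule learns about the constraints only from the outcome of the tests. Theorem~\ref{thm:main} establishes the conclusions of \cite[Theorem~1]{source} without convexity, assuming a margin only along the segment followed by the reference. It also bounds the settling time $T$ of the reference.

The benchmark $T^*$ is the time of the fastest monotone reference sequence, planned offline from rest, within any convex invariant set of unsaturated admissible responses that has a positive margin. If the tuning parameter $\chi$ is at least a shape ratio $\chi_*$ of this set, then
\begin{equation}\label{eq:intro}
T\le T^*+O\big(\chi^{2/3}(T^*)^{1/3}L^4+\chi L^6\big).
\end{equation}
Here $L$ is the test horizon plus a logarithmic term, and the constant depends only on the contraction rate of the LQR loop. For smaller $\chi$, an explicit term is added to $T^*$. Thus, in long maneuvers with bounded shape ratio, one test per step matches this benchmark to leading order. Theorem~\ref{thm:lower} shows that the term $\chi^{2/3}(T^*)^{1/3}$ is unavoidable for pass/fail rules. Theorem~\ref{thm:sat} shows that no such rule satisfies \eqref{eq:intro} if the benchmark may exploit saturation.

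Several ingredients have antecedents elsewhere. Describing a minimum time motion by a speed limit along a path is classical in robotics \cite{bobrow}, and averaging delayed copies of a command is the idea of input shaping \cite{shaping}. Probing an unknown threshold when overshooting is costly is studied in congestion control \cite{karp} and in pricing \cite{kl,moving}. The proof of Theorem~\ref{thm:lower} adapts the two-alternative argument of \cite[Theorem~4.2]{moving}. Our setting differs from these threshold problems in two ways. The outcome of a test depends on past increments through the dynamics. Moreover, because of saturation and nonconvexity, a passed test gives no lower bound on the speed of the benchmark.

Section~\ref{sec:prelim} describes the systems and recalls RGMPC. Section~\ref{sec:main} presents the rule and proves the main theorem. Section~\ref{sec:ex} contains the comparisons and the lower bounds.

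\textbf{Notations:} For $P\succ0$, $\|x\|_P=\sqrt{x^\top Px}$. The components of a vector $x$ are $x^{(i)}$. We write $a^+=\max\{a,0\}$, $|I|$ for the length of an interval $I$, and $\Pi_{\mathcal U}$ for the projection onto $\mathcal U$. In Section~\ref{sec:main}, the constants in $O(\cdot)$ depend only on the number $\gamma$ defined in \eqref{eq:norm}.

\section{Preliminaries}\label{sec:prelim}

\subsection{Class of systems}
The plant and its constraints are
\begin{equation}\label{eq:plant}
x_{k+1}=Ax_k+Bu_k,\qquad y_k=Cx_k,\qquad (x_k,u_k)\in\mathcal Z\quad\forall k\ge0.
\end{equation}
The set $\mathcal Z\subset\mathbb R^{n}\times\mathcal U$ is compact and need not be convex. The set $\mathcal U$ is compact and convex, and it collects the input constraints handled by uMPC.

\subsection{Steady states along the maneuver}
Fix an initial reference $v_0$, a set-point $r\ne v_0$, and a steady state and input for each of them. For $s\in[0,1]$, let $(x_{ss}(s),u_{ss}(s))$ be their affine interpolation. It is a steady state with output $v_0+s(r-v_0)$. We identify this reference with $s$ and put $g=x_{ss}(1)-x_{ss}(0)\ne0$.

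\subsection{Input constrained MPC}
Given a state $x$ and a reference $s$, uMPC minimizes
\[
\sum_{j=0}^{\NM-1}\Big(\|\hat x_j-x_{ss}(s)\|_Q^2+\|\hat u_j-u_{ss}(s)\|_R^2\Big)+\|\hat x_{\NM}-x_{ss}(s)\|_P^2
\]
subject to $\hat x_0=x$, $\hat x_{j+1}=A\hat x_j+B\hat u_j$ and $\hat u_j\in\mathcal U$.

\begin{ass}\label{ass:lqr}
The pair $(A,B)$ is stabilizable, $Q,R\succ0$, and $P\succ0$ is the stabilizing solution of the associated discrete algebraic Riccati equation.
\end{ass}

Let $K=(R+B^\top PB)^{-1}B^\top PA$ and $A_c=A-BK$. The LQR law is $u=u_{ss}(s)+K(x_{ss}(s)-x)$. We measure states in the norm $\|e\|=\|e\|_P/\|g\|_P$, so that $\|g\|=1$. Since $A_c^\top PA_c\preceq P-Q$, we can fix $\rho\in(0,1)$ with $\|A_ce\|\le\rho\|e\|$ for all $e$. Define
\begin{equation}\label{eq:norm}
\gamma=\frac1{1-\rho},\qquad w=(I_n-A_c)^{-1}g,\qquad\text{so that }\|w\|\le\gamma.
\end{equation}
Let $D$ be the diameter, in this norm, of the projection of $\mathcal Z$ onto the state space.

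\subsection{The RGMPC scheme}\label{sec:rgmpc}
We recall the construction of \cite{source}. The \emph{plan} for $(x,s)$ is the trajectory $(\hat x_j,\hat u_j)_{j\ge0}$ generated by the optimal uMPC inputs, followed by $\hat u_j=\Pi_{\mathcal U}[u_{ss}(s)+K(x_{ss}(s)-\hat x_j)]$ for $j\ge\NM$. The plan \emph{passes the test} if
\begin{equation}\label{eq:test}
(\hat x_j,\hat u_j)\in\mathcal Z\quad(0\le j\le\NRG-2),\qquad \hat x_{\NRG-1}\in\mathcal I(s).
\end{equation}
Here $\NRG>\NM$, and $\mathcal I(s)$ is a set of states from which the LQR response satisfies the constraints forever. The largest choice of $\mathcal I(s)$ is the Maximal Output Admissible Set (MOAS) \cite{moas}.

If all inputs of the LQR response from $x$ lie in $\mathcal U$, we call that response \emph{unsaturated}. It then coincides with the plan, because it is the unique minimizer of the uMPC cost without constraints.

At time $0$, we set $s_0=0$ and store the plan for $(x_0,0)$, which is required to pass the test. At each time $k\ge1$, a \emph{rule} proposes an increment $\kappa\in[0,1-s_{k-1}]$.
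\begin{itemize}
\item If $\kappa>0$ and the plan for $(x_k,s_{k-1}+\kappa)$ passes the test, the proposal is \emph{accepted}. Then $s_k=s_{k-1}+\kappa$ and this plan replaces the stored one.
\item Otherwise, $s_k=s_{k-1}$ and the stored plan is kept. In particular, a zero proposal does not trigger replanning.
\end{itemize}
At every time, the next input of the stored plan is applied. The \emph{settling time} is $T=\min\{k\mid s_k=1\}$.

\section{Proposed increment rule}\label{sec:main}

The rule has one tuning parameter $\chi\ge2$, which sets how gently the reference accelerates. Put
\[
N=2\gamma^2\chi\ge4\gamma,\qquad \lambda=1-1/N.
\]
The instruction \textsc{Wait}$(\eta)$ proposes $\kappa=0$ for as long as $\|x_{ss}(s_{k-1})-x_k\|>\eta$. A \emph{block} is an interval $[2^{-j-1},2^{-j}]$ or $[1-2^{-j},1-2^{-j-1}]$ with $j\ge1$. Its length equals its distance from $\{0,1\}$.

Algorithm~\ref{alg:outer} divides each block into cells. Algorithm~\ref{alg:cell} crosses a cell with an affine \emph{pace} $p$, measured in time steps per cell. The slope of $p$ is estimated from earlier crossing times, and its level is adjusted by trial. In both algorithms, $s$ is the current reference and each proposal takes one time step.

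\begin{algorithm}[ht]
\caption{Selection of the reference increments.}\label{alg:outer}
\begin{algorithmic}[1]
\For{$j=1,2,\dots$, until a positive proposal is accepted}
\State \textsc{Wait}$(2^{-j})$ and propose $\kappa=2^{-j}$\label{line:first}
\EndFor
\Loop
\If{$s\ge1/2$}
\State \textsc{Wait}$(1-s)$ and propose $\kappa=1-s$; if accepted, stop\label{line:last}
\EndIf
\State $M=32+\lceil(k/\chi)^{1/3}\rceil$, where $k$ is the number of proposals so far
\State divide the block that starts at $s$ into $M$ equal cells
\For{$i=1,\dots,M$}
\State $m_i=0$ if $i\le5$, and $m_i=(\tau_{i-1}-\tau_{i-5})/4$ otherwise
\State cross cell $i$ by Algorithm~\ref{alg:cell} with slope $m_i$
\State let $\tau_i$ be the number of time steps used for cell $i$
\EndFor
\EndLoop
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[ht]
\caption{Crossing a cell $[\sigma,\sigma+h]$ with slope $m$. The current position in the cell is $t=(s-\sigma)/h$.}\label{alg:cell}
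\begin{algorithmic}[1]
\State $\underline a=0$, $\Delta=N$
\While{$t<1$}
\State $a=\underline a+\Delta$, \quad $\bar t=\min\{1,\,t+N/\Delta\}$
\State define $p(t')=a+|m|/2+m(t'-1/2)$ for $t'\in[0,1]$
\State \textsc{Wait}$\big(h/(Np(t))\big)$
\For{$j=1,2,\dots$, until a proposal is rejected or $t=\bar t$}
\State propose $\kappa=h\min\{(1-\lambda^j)/p(t),\ \bar t-t\}$
\EndFor
\If{a proposal was rejected}
\State $\underline a=a$, \quad $\Delta=2\Delta$
\Else
\State $\Delta=\Delta/2$
\EndIf
\EndWhile
\end{algorithmic}
\end{algorithm}

One pass through the while loop is a \emph{run}. Its \emph{level} is $a=\min p$. A run is either \emph{rejected} or \emph{completed}.

\begin{rmk}
Each time step needs at most one uMPC solution and one test, together with one norm evaluation and a bounded number of scalar operations. Saturating plans are accepted whenever they pass the test.
\end{rmk}

We now define the benchmark. Let $\mathcal L$ be the set of pairs $(s,e)\in[0,1]\times\mathbb R^n$ for which the LQR response from $x_{ss}(s)-e$, with reference $s$, is unsaturated and passes the test. This set is bounded. A \emph{comparison set with margin} $\epsilon\in(0,1/4]$ is a closed convex set $\Omega\subseteq\mathcal L$ such that
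\[
(s,e)\in\Omega\ \Rightarrow\ (s,A_ce)\in\Omega,\qquad [0,1]\times\{e\mid\|e\|\le\epsilon\}\subseteq\Omega .
\]

\begin{ass}\label{ass:margin}
For some $\epsilon\in(0,1/4]$, $[0,1]\times\{e\mid\|e\|\le\epsilon\}\subseteq\mathcal L$.
\end{ass}

\begin{rmk}\label{rmk:sets}
The product set in Assumption~\ref{ass:margin} is itself a comparison set. The assumption follows from the hypotheses of \cite[Theorem~1]{source}: there the steady inputs are interior to $\mathcal U$, and Assumption~3 of that paper provides a uniform ball of states that pass the test. If $\mathcal I(s)$ is the MOAS, it suffices that the segment of steady states lie in the interior of $\mathcal Z$. If, in addition, $\mathcal Z$ is convex, then $\mathcal L$ is a comparison set. It is the set on which the scalar RG for the LQR loop operates.
\end{rmk}

Fix any comparison set $\Omega$ with margin $\epsilon$. Neither is known to the rule. Let $T^*$ be the least length of a sequence $\kappa_1,\dots,\kappa_{T^*}\ge0$ with sum $1$ such that the recursion
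\begin{equation}\label{eq:lin}
s_k=s_{k-1}+\kappa_k,\qquad e_k=A_ce_{k-1}+\kappa_kg,\qquad (s_0,e_0)=(0,0),
\end{equation}
stays in $\Omega$. Increments of size at most $\epsilon/\gamma$ are feasible, so $T^*\le\lceil\gamma/\epsilon\rceil$.

Under a constant increment $\kappa$, the error in \eqref{eq:lin} tends to $\kappa w$. We therefore define the cruise speed and the local margin by
\begin{align*}
c(s)&=\max\{\kappa\ge0\mid(s,\kappa w)\in\Omega\},\\
d(s)&=\max\{\eta\ge0\mid(s,e)\in\Omega\text{ whenever }\|e\|\le\eta\}.
\end{align*}
Both functions are concave, with $c\ge\epsilon/\gamma$ and $d\ge\epsilon$. The \emph{shape ratio} of $\Omega$ is $\chi_*=\sup_sc(s)/d(s)$. We also put
\[
E=\int_{\{s\mid c(s)>\chi d(s)\}}\frac{ds}{\chi d(s)},\qquad L=\NRG+\log\frac{\chi D}{\epsilon}.
\]
Then $E\le1/(\chi\epsilon)$, and $E=0$ if $\chi\ge\chi_*$.

The analysis compares both $T$ and $T^*$ with
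\[
\Theta=\int_0^1\frac{ds}{b(s)},\qquad b=\min\{c,\chi d\}.
\]
The function $b$ is concave, so $1/b$ is convex. We will repeatedly use the following fact. If $\phi$ is positive and concave on $[0,1]$ and $s,s'$ lie in a block $I$, then
\begin{equation}\label{eq:ratio}
\phi(s)/\phi(s')\le1+|s-s'|/|I|\le2 .
\end{equation}
Indeed, $\phi(s)/s$ is nonincreasing, $\phi(s)/(1-s)$ is nondecreasing, and both $s$ and $1-s$ are at least $|I|$ on $I$.

Assumptions~\ref{ass:lqr} and \ref{ass:margin} are in force in the lemmas below. The first lemma is a quantitative form of Lemmas~3 and~5 of \cite{source}.

\begin{lem}\label{lem:safe}
The constraints hold at all times. If the stored plan dates from time $k'$, then $\|x_k-x_{ss}(s_{k'})\|\le D\rho^{k-k'-\NRG+1}$. Consequently, \textsc{Wait}$(\eta)$ lasts at most $\NRG+\gamma(\log(D/\eta))^+$ steps.
\end{lem}
\begin{proof}
The plant always follows a plan that has passed \eqref{eq:test}. Such a plan satisfies the constraints forever, so its error is at most $D$. From index $\NRG-1$ on, it is an LQR response, and the error contracts by the factor $\rho\le\exp(-1/\gamma)$ at each step.
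\end{proof}

For a cell $[\sigma,\sigma+h]$ crossed with slope $m$, define
\[
f(t)=\frac{h}{b(\sigma+ht)},\qquad \hat f=\frac{f(0)+f(1)}2,\qquad \mu=f(1)-f(0),
\]
\[
a^*=\hat f-\frac{|m|}2+|m-\mu|+5N .
\]

\begin{lem}\label{lem:level}
We have $a^*\ge5N$, and a run with level $a\ge a^*$ is never rejected.
\end{lem}
\begin{proof}
Let $f_0=\min\{f(0),f(1)\}=\hat f-|\mu|/2$. Then $a^*\ge f_0+|m-\mu|/2+5N$. By \eqref{eq:ratio}, $f\le2f_0$ and $|\mu|\le f_0$. By convexity, $f(t)\le\hat f+\mu(t-1/2)$. Hence, for $a\ge a^*$,
\begin{equation}\label{eq:slack}
f\le2a,\qquad |m|\le2a,\qquad p\ge f+5N\quad\text{on }[0,1].
\end{equation}
Put $\beta=2/a\le1/(4\gamma)$.

Number the positive proposals of the run by $j\ge1$. Let $p_j$ be the value of $p$ used for proposal $j$. Put $\nu_j=h/p_j$, and let $\kappa_j=(1-\lambda^j)\nu_j$ be the increment before truncation at $\bar t$. Each step moves $t$ by at most $1/a$, so $|\nu_{j-1}/\nu_j-1|\le|m|/a^2\le\beta$ for $j\ge2$. Therefore
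\begin{equation}\label{eq:acc}
|\kappa_j-\kappa_{j-1}|\le(\lambda^{j-1}/N+\beta)\nu_j .
\end{equation}
Let $s$ and $x$ be the reference and the state when proposal $j$ is made. Put $e_j=x_{ss}(s)+\kappa_jg-x$ and $\xi_j=e_j-\kappa_jw$. We show by induction that
\begin{equation}\label{eq:ind}
\|\xi_j\|\le2\gamma^2(\lambda^j/N+\beta)\nu_j=(\lambda^j+N\beta)\frac{\nu_j}{\chi},\qquad (s+\kappa_j,e_j)\in\Omega .
\end{equation}

For $j=1$, we have $\xi_1=x_{ss}(s)-x-\kappa_1A_cw$ and $\kappa_1=\nu_1/N$. The preceding wait gives $\|\xi_1\|\le(1+\rho\gamma)\nu_1/N=\gamma\nu_1/N$, which implies the norm bound.

For $j\ge2$, the previous proposal was not truncated, and by induction its plan was an LQR response. Thus $e_j=A_ce_{j-1}+\kappa_jg$, or equivalently
\begin{equation}\label{eq:xi}
\xi_j=A_c\big(\xi_{j-1}-(\kappa_j-\kappa_{j-1})w\big).
\end{equation}
Since $\rho(1+\beta)\le\lambda-1/(2\gamma)$, it follows from \eqref{eq:acc} that
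\[
\frac{\|\xi_j\|}{\nu_j}\le\Big[2\gamma^2\Big(\lambda-\frac1{2\gamma}\Big)+\gamma\Big]\Big(\frac{\lambda^{j-1}}N+\beta\Big)\le2\gamma^2\Big(\frac{\lambda^j}N+\beta\Big).
\]

For every $j$, the norm bound, \eqref{eq:slack} and $1-s\ge h$ give
\[
\frac{\kappa_j}{c(s)}+\frac{\|\xi_j\|}{d(s)}+\frac{\kappa_j}{1-s}\le\frac{f(t)(1+N\beta)+1}{p_j}\le\frac{f(t)+4N+1}{p_j}\le1 .
\]
Use the three terms on the left as weights on the points $(s,c(s)w)$, $(s,d(s)\xi_j/\|\xi_j\|)$ and $(1,0)$ of $\Omega$, omitting the second if $\xi_j=0$. Put the remaining weight on $(s,0)$. This convex combination equals $(s+\kappa_j,e_j)$, which proves \eqref{eq:ind}.

As $\Omega\subseteq\mathcal L$, untruncated proposals are accepted. A truncated proposal gives a pair on the segment between $(s+\kappa_j,e_j)$ and $(s,x_{ss}(s)-x)$. For $j\ge2$, the latter pair is in $\Omega$ by invariance. For $j=1$, it is in $\Omega$ because $\nu_1/N\le b(s)/N\le d(s)$. Hence a truncated proposal is accepted as well.
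\end{proof}

Lemma~\ref{lem:level} has no converse: a run far below the level $a^*$ may be completed. Such a run misleads the search for the level. The next proof shows that it also saves enough time to pay for this.

\begin{lem}\label{lem:cell}
The settling time $T$ is finite. At most $O(L)$ blocks are crossed, and lines~\ref{line:first} and \ref{line:last} of Algorithm~\ref{alg:outer} take $O(L^2)$ steps in total. With $\bar L=L+\log T$, the time spent in any cell satisfies
\[
\tau\le\hat f+|m-\mu|+O(\chi\bar L^3).
\]
\end{lem}
\begin{proof}
\emph{Termination.} Each run is finite, by Lemma~\ref{lem:safe} and because its untruncated increments are bounded below. The ratio $\Delta/N$ is a power of two, and a completed run with $\Delta=N$ ends the cell. Hence $\Delta\ge N$ in every run. By Lemma~\ref{lem:level}, the gap $G=a^*-\underline a$ stays positive, and $\Delta\le2a^*$. Each rejection lowers $G$ by at least $N$, and each completion halves $\Delta$. A cell therefore has finitely many runs.

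Let $\epsilon'$ be the power of two in $(\epsilon/4,\epsilon/2]$. A proposal of size $\epsilon'$ made after \textsc{Wait}$(\epsilon')$ gives an error of norm at most $\epsilon$, so it is accepted. Thus only blocks inside $[\epsilon',1-\epsilon']$ are crossed. Lines~\ref{line:first} and \ref{line:last} are executed $O(L)$ times, for $O(L)$ steps each. This proves the first two assertions.

\emph{Duration of a run.} We have $|m|\le T$, $M\le33+T$, $h\ge\epsilon/(4M)$, $f\le\gamma/\epsilon$ and $p\le3a^*+|m|$. Hence each wait lasts $O(\bar L)$ steps, and $\log_2(2a^*/N)=O(\bar L)$.

An accepted untruncated proposal moves the position from $t_{j-1}$ to $t_j$, where $p(t_{j-1})(t_j-t_{j-1})=1-\lambda^j$. If $m\ge0$, this product is at most $\int_{t_{j-1}}^{t_j}p$. If $m<0$, it exceeds that integral by at most
\[
\frac{p(t_{j-1})-p(t_j)}{p(t_{j-1})}\le\log\frac{p(t_{j-1})}{p(t_j)} .
\]
These logarithms sum to at most $\log(1+|m|/a)$, and $\sum_j\lambda^j\le N$. A run that covers an interval $J\subseteq[0,1]$ therefore lasts at most $W+\int_Jp$ steps, where we can fix $W$ with $N\le W=O(N\bar L)$.

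\emph{Sum over the runs.} The intervals $J$ partition $[0,1]$, so
\begin{equation}\label{eq:runs}
\tau\le a^*+\frac{|m|}2+\sum_{\text{runs}}\big(W+(a-a^*)|J|\big).
\end{equation}
Here $a-a^*=\Delta-G$. A rejected run contributes at most $W$ to the sum, and the last run contributes at most $W+N$. Every other completed run has $|J|=N/\Delta$ and contributes $W+N-NG/\Delta$.

Since $\Delta\le2a^*$ in the last run, the rejected runs outnumber these other completed runs by at most $\log_2(2a^*/N)$. The sum in \eqref{eq:runs} is thus at most
\[
O(W\bar L)+\sum_{\text{completed, not last}}(3W-NG/\Delta).
\]
A term here is positive only if $0<G<3W\Delta/N$. Between two completed runs with the same $\Delta$, there is a rejected run with step $\Delta/2$, which lowers $G$ by $\Delta/2$. Each of the $O(\bar L)$ values of $\Delta$ therefore gives at most $6W/N+1$ positive terms. The total is at most $O(W^2\bar L/N)=O(\chi\bar L^3)$. The definition of $a^*$ completes the proof.
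\end{proof}

A cell that is crossed unexpectedly fast also distorts later slope estimates. The lag in the definition of $m_i$ makes the resulting loss smaller than the time saved.

\begin{lem}\label{lem:upper}
$T\le\Theta+O\big((\chi+\chi^{2/3}T^{1/3})\bar L^4\big)$.
\end{lem}
\begin{proof}
Consider a block $I=[\sigma,\sigma+Mh]$, and let $\Theta_I=\int_Ids/b$. The function $F(t)=h/b(\sigma+ht)$ is convex on $[0,M]$ and has integral $\Theta_I$. By \eqref{eq:ratio}, it is Lipschitz with constant $\omega=(\max F)/M\le2\Theta_I/M^2$.

Let $\hat f_i$ and $\mu_i$ be the values of $\hat f$ and $\mu$ in cell $i$. The $\mu_i$ are nondecreasing, with $|\mu_i|\le\omega$. The error of the trapezoid rule in a cell is at most the increase of $F'$ across that cell, so $\sum_i\hat f_i\le\Theta_I+2\omega$.

Put $\delta_i=\tau_i-\hat f_i$. For $i\ge6$, the number $(\hat f_{i-1}-\hat f_{i-5})/4$ is a weighted average of $\mu_{i-5},\dots,\mu_{i-1}$. Hence
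\[
|m_i-\mu_i|\le\mu_i-\mu_{i-5}+\tfrac14\big(|\delta_{i-1}|+|\delta_{i-5}|\big).
\]
For $i\le5$, we have $|m_i-\mu_i|\le\omega$. Summing the bound of Lemma~\ref{lem:cell} gives
\[
\sum_i\delta_i^+\le15\omega+\frac12\sum_i|\delta_i|+O(M\chi\bar L^3).
\]
Since $\delta^+-|\delta|/2=\delta/2$, we obtain $\sum_i\delta_i\le30\omega+O(M\chi\bar L^3)$. Therefore
\begin{equation}\label{eq:block}
\sum_i\tau_i\le\Big(1+\frac{64}{M^2}\Big)\Theta_I+O(M\chi\bar L^3).
\end{equation}

It remains to add up the blocks. Define the delay at time $k$ as $k-\int_0^{s_k}ds/b$. Let $k$ be the time at which the crossing of $I$ begins, and let $X$ and $X'$ be the delays at its beginning and end. The block to the left of $I$ has length at least $|I|/2$. Applying \eqref{eq:ratio} on both blocks gives $\Theta_I\le8\int_0^\sigma ds/b=8(k-X)$. Since $k\le\chi M^3$ and $M\ge32$, inequality \eqref{eq:block} yields
\[
X'\le\Big(1-\frac{512}{M^2}\Big)X+O(M\chi\bar L^3)\le X^++O(M\chi\bar L^3).
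\]
There are $O(L)$ blocks, each with $M\le33+(T/\chi)^{1/3}$. The remaining steps raise the delay by at most $O(L^2)$ in total. The delay starts at $0$ and ends at $T-\Theta$, which proves the claim.
\end{proof}

We next show that no sequence in $\Omega$, however irregular, is much faster than cruising at the speed $c(s)$.

\begin{lem}\label{lem:bench}
For every integer $M\ge4$,
\[
\Theta\le(1+16/M^2)\,T^*+E+O(M\chi L).
\]
\end{lem}
\begin{proof}
\emph{Smoothing.} Take an optimal sequence in \eqref{eq:lin}. Extend it to all integers $k$ by $\kappa_k=0$ outside $\{1,\dots,T^*\}$. By invariance, $(s_k,e_k)\in\Omega$ for all $k$.

Put $\bar\lambda=1-1/(8N)$, and convolve $(\kappa_k,s_k,e_k)$ with the probability weights proportional to $\bar\lambda^{|j|}$, $j\in\mathbb Z$. For the rest of this proof, $(\kappa_k,s_k,e_k)$ denotes the result. It satisfies the same recursion. It lies in $\Omega$, because $\Omega$ is closed and convex. Moreover,
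\[
\kappa_k>0,\qquad \bar\lambda\le\kappa_{k-1}/\kappa_k\le1/\bar\lambda .
\]
We call the intervals $[s_{k-1},s_k]$ \emph{strides}. They cover $(0,1)$. We have $s_k\le\bar\lambda^{|k|}$ for $k\le0$, and $1-s_k\le\bar\lambda^{k-T^*}$ for $k\ge T^*$. So at most $T^*+O(\chi L)$ strides lie in $[\epsilon',1-\epsilon']$, with $\epsilon'$ as in the proof of Lemma~\ref{lem:cell}.

The bounded sequence $e_k-\kappa_kw$ satisfies \eqref{eq:xi}, and $|\kappa_{k-j}-\kappa_{k-j-1}|\le\bar\lambda^{-j-1}\kappa_k/(8N)$ for $j\ge0$. Using $\bar\lambda-\rho\ge3/(4\gamma)$, we get
\begin{equation}\label{eq:smooth}
\|e_k-\kappa_kw\|\le\frac{\gamma\kappa_k}{8N}\sum_{j\ge0}\Big(\frac\rho{\bar\lambda}\Big)^{j+1}\le\frac{\kappa_k}{12\chi}.
\end{equation}

\emph{One cell.} Call a block in $[\epsilon',1-\epsilon']$ \emph{regular} if $c\le\chi d$ at some point of it. By \eqref{eq:ratio}, $c\le4\chi d$ throughout a regular block. Divide such a block into $M$ equal cells, and let $J=[\sigma,\sigma+h]$ be one of them.

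The point $(\sigma,c(\sigma)w)$ is on the boundary of $\Omega$, and $(\sigma,0)$ is in its interior. A supporting hyperplane at the former point therefore gives a linear functional $\psi$ and an affine function $\ell$ with
\[
\psi(w)=1,\qquad \ell(\sigma)=c(\sigma),\qquad \psi(e)\le\ell(s)\quad\forall(s,e)\in\Omega .
\]
It follows that $\ell\ge c$ on $[0,1]$, and that the norm of $\psi$ is at most $c(\sigma)/d(\sigma)\le4\chi$.

By \eqref{eq:smooth}, $\frac23\kappa_k\le\psi(e_k)\le\ell(s_k)$ for all $k$. Together with $\kappa_k\le2\kappa_{k-1}$, this gives $\kappa_k\le3\ell$ at both ends of stride $k$, and hence on the whole stride. Each stride thus contributes at most $3$ to $\int ds/\ell$.

Put $\pi_k=\psi\big((I_n-A_c)^{-1}A_ce_k\big)$. By \eqref{eq:smooth}, $|\pi_k|=O(\chi\kappa_k)=O(\chi\ell(s_k))$. The recursion for $e_k$ can be written as $\kappa_kw=e_k+(I_n-A_c)^{-1}A_c(e_k-e_{k-1})$. Applying $\psi$ gives
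\[
\kappa_k\le\ell(s_k)+\pi_k-\pi_{k-1}.
\]
Divide by $\ell(s_k)$ and sum over the $n_J$ consecutive strides contained in $J$. On $J$, the function $1/\ell$ is monotone and varies by at most a factor of two. Summation by parts therefore gives $\sum\kappa_k/\ell(s_k)\le n_J+O(\chi)$.

This sum differs from the integral of $1/\ell$ over the same strides by at most $3\max_J\ell/\min_J\ell\le6$. At most two other strides overlap $J$. Hence
\begin{equation}\label{eq:tangent}
\int_J\frac{ds}{\ell}\le n_J+O(\chi).
\end{equation}

\emph{One block.} Let $\ell'_0\ge\dots\ge\ell'_M$ be the slopes of the lines $\ell$ chosen at the $M+1$ grid points of a regular block $I$. They are supergradients of $c$. Let $\bar c=\max_Ic$. Since the lines are positive on $[0,1]$, we have $|\ell'_i|\le\bar c/(Mh)$.

On cell $i$, concavity gives $\ell-c\le h(\ell'_{i-1}-\ell'_i)$, and also $\ell\ge c\ge\bar c/2$. The integrals of $1/c-1/\ell$ over the cells therefore sum to at most
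\[
\frac{4h^2(\ell'_0-\ell'_M)}{\bar c^{\,2}}\le\frac{8h}{M\bar c}\le\frac8{M^2}\int_I\frac{ds}c .
\]
Combining this with \eqref{eq:tangent} and $M\ge4$, we obtain
\[
\int_I\frac{ds}c\le\Big(1+\frac{16}{M^2}\Big)\sum_{J\subset I}n_J+O(M\chi).
\]

Finally, sum over the $O(L)$ regular blocks. The set $\{c>\chi d\}$ contributes exactly $E$ to $\Theta$. On its complement $b=c$, and this complement is covered by the regular blocks and the two end intervals of length $\epsilon'$. The end intervals contribute at most $\gamma$.
\end{proof}

\begin{thm}\label{thm:main}
Let Assumptions~\ref{ass:lqr} and \ref{ass:margin} hold, let $\chi\ge2$, and suppose that the plan for $(x_0,0)$ passes the test. Control \eqref{eq:plant} by the scheme of Section~\ref{sec:rgmpc} with Algorithms~\ref{alg:outer} and \ref{alg:cell}. Then:
\begin{enumerate}
\item The constraints hold at all times, the reference equals $r$ from a finite time $T$ on, and $\|x_k-x_{ss}(1)\|\le D\rho^{k-T-\NRG+1}$ for $k\ge T$.
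\item For every comparison set, with $S=T^*+E$,
\begin{equation}\label{eq:main}
T\le S+O\big(\chi^{2/3}S^{1/3}L^4+\chi L^6\big).
\end{equation}
The constant depends only on $\gamma$. If $\chi\ge\chi_*$, then $S=T^*$.
\end{enumerate}
\end{thm}
\begin{proof}
The first part follows from Lemmas~\ref{lem:safe} and \ref{lem:cell}. For the second, we may assume $T>S$. Lemma~\ref{lem:upper}, and Lemma~\ref{lem:bench} with $M=4+\lfloor(T^*/\chi)^{1/3}\rfloor$, give
\begin{equation}\label{eq:implicit}
T\le S+O\big((\chi+\chi^{2/3}T^{1/3})\bar L^4\big).
\end{equation}
By Young's inequality, $T\le2S+O(\chi\bar L^6)$. Since $S=O(1/\epsilon)$ and $\bar L^6=O(L^6\sqrt T)$, this implies $\sqrt T=O(1/\epsilon+\chi L^6)$. Hence $\log T=O(L)$ and $\bar L=O(L)$. Substituting $T^{1/3}=O(S^{1/3}+\chi^{1/3}L^2)$ into \eqref{eq:implicit} proves \eqref{eq:main}.
\end{proof}

\begin{rmk}\label{rmk:tuning}
The shape ratio need not be known or bounded. The choice $\chi=2$ always gives $T=O(1/\epsilon+L^6)$. If a margin $\epsilon$ is known, the choice $\chi=\epsilon^{-1/2}$ gives $E\le\epsilon^{-1/2}$, so that
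\[
T\le T^*+O\big(\epsilon^{-1/3}(T^*)^{1/3}L^4+\epsilon^{-1/2}L^6\big).
\]
Thus $T\le(1+o(1))T^*$ along every family of problems with bounded $\gamma$ and $\sqrt\epsilon\,T^*/L^6\to\infty$.
\end{rmk}

\section{Illustrative examples}\label{sec:ex}

In all examples, the plant starts at rest at the origin, $\mathcal Z$ is convex, $\mathcal I(s)$ is the MOAS, and $\Omega=\mathcal L$. The horizons are fixed, and $H$ is a large integer.

The first three examples use the shift register
\begin{equation}\label{eq:shift}
x_{k+1}=\big(u_k,\ x^{(1)}_k,\ x^{(2)}_k\big),\qquad y_k=x_k^{(1)},
\end{equation}
with $Q=I_3$, $R=1$, $\mathcal U=[-2,2]$, $v_0=0$ and $r=1$. Here $P=\operatorname{diag}(3,2,1)$, $K=0$ and $w=(1,2,3)$. Every plan is the unsaturated response $\hat u_j\equiv s$, so $x_{k+1}=(s_k,s_{k-1},s_{k-2})$. In particular, $T^*$ is the least settling time of any rule.

Unless stated otherwise, $\mathcal Z=\mathcal X\times\mathcal U$, where $\mathcal X$ consists of the $x\in[-2,2]^3$ with
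\begin{equation}\label{eq:X}
x^{(1)}-x^{(2)}\le\phi(x^{(2)}),\qquad x^{(1)}-2x^{(2)}+x^{(3)}\le\alpha .
\end{equation}
Here $\alpha>0$, and $\phi$ is concave and $\frac12$-Lipschitz, with $0<\phi\le1$ on $[0,1]$. Write $\kappa_k=s_k-s_{k-1}$, with $\kappa_0=0$. A positive proposal $\kappa$ at time $k$ is accepted exactly when
\[
\kappa\le\phi(s_{k-1})\qquad\text{and}\qquad \kappa\le\kappa_{k-1}+\alpha .
\]

The cruise speed satisfies $c(s)\le\phi(s-c(s))$, and hence $c(s)\le2\phi(s)$. All components of $A_c^je$ are at most $\sqrt6\,\|e\|$ in absolute value, which gives $d(s)\ge\min\{\phi(s),\alpha\}/10$. Consequently,
\begin{equation}\label{eq:shape}
\chi_*\le20\max\Big\{1,\ \max_{[0,1]}\phi/\alpha\Big\}.
\end{equation}

\subsection{Comparison to the original increment rule}
Algorithm~2 of \cite{source} has parameters $\kappa^0$ and $N_{\tt a}$. At $j$ steps after the last acceptance, it proposes the smaller of $1-s$ and $\kappa^0/\max\{1,j-N_{\tt a}\}$.

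Take $\phi(s)=(s+H^{-2})/H$, $\alpha=8$ and $H\ge4$. The acceleration limit is inactive, and $s_k+H^{-2}$ can grow by any factor up to $1+1/H$ per step. Thus
\[
T^*=\Big\lceil\frac{\log(1+H^2)}{\log(1+1/H)}\Big\rceil=(2+o(1))H\log H .
\]
Here $\chi_*\le20$ and we can take $\epsilon=H^{-3}/10$. Theorem~\ref{thm:main} with $\chi=20$ gives $T=(2+o(1))H\log H$.

The original rule needs at least $H^2/4$ steps, even if its parameters depend on $H$. This is immediate if $\kappa^0\le H^{-2}$. Otherwise, as long as $s\le H^{-2}$, an accepted increment is at most $2H^{-3}$. Each acceptance therefore takes at least $\kappa^0H^3/2\ge H/2$ steps, and at least $H/2$ of them are needed to leave this range.

\subsection{Comparison to the scalar reference governor}
Replace \eqref{eq:X} by $x^{(1)}+x^{(2)}-2x^{(3)}\le1/H$. A positive proposal $\kappa$ is now accepted exactly when $\kappa+2\kappa_{k-1}\le1/H$ and $2\kappa\le1/H$.

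The scalar RG, which maximizes $\kappa$ at every step, alternates between $1/(2H)$ and $0$. It settles in $4H-1$ steps. The constant increment $1/(3H)$ is also feasible, so $T^*\le3H$. Since $c=1/(3H)$ and $d\ge1/(10H)$, Theorem~\ref{thm:main} with $\chi=4$ gives $T\le(3+o(1))H$. For large $H$, the proposed rule is therefore faster than exact maximization at every step.

\subsection{Comparison to arbitrary pass/fail rules}
A \emph{pass/fail rule} is any rule, possibly randomized, in the scheme of Section~\ref{sec:rgmpc} that has only the following information. It may know the plant, the uMPC problem and a family containing $\mathcal Z$. It observes the states, the plans and the outcomes of its tests. Its memory and computing power are unlimited. Both the proposed rule and the original one are of this type.

\begin{thm}\label{thm:lower}
There are absolute constants $c_0,c_1>0$ with the following property. For all integers $q\ge1$ and $H\ge c_1q$, there is a finite family of convex constraints for \eqref{eq:shift}, each with $\chi_*\le100q$, margin $\epsilon=1/(10qH)$ and $H/5\le T^*\le H$, such that every pass/fail rule satisfies
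\[
\mathbb E\,T\ge T^*+c_0\,q^{2/3}H^{1/3}
\]
on some member of the family.
\end{thm}
\begin{proof}
Let $M=\lfloor(H/q)^{1/3}\rfloor$, which is large if $c_1$ is large. Put $\zeta(t)=t^2(1-t)^2$ on $[0,1]$ and $\zeta=0$ elsewhere. For $\theta\in\{0,1\}^M$, use \eqref{eq:X} with $\alpha=1/(qH)$ and
\[
\phi_\theta(s)=\frac1H\Big(5-s^2+\frac1{M^2}\sum_{i=1}^M\theta_i\,\zeta(Ms-i+1)\Big).
\]
The function $\zeta$ is continuously differentiable, with $\zeta''\le2$ on each of its polynomial pieces. Hence $\phi_\theta$ is concave. It is $4/H$-Lipschitz on $[-2,2]$, and $\phi_\theta'(0)=0$. On $[0,1]$, it therefore decreases from $5/H$ to $4/H$. The values of $\chi_*$ and $\epsilon$ follow from \eqref{eq:shape} and the bound on $d$.

Define the loss of step $k$ as $1-\kappa_k/\phi_\theta(s_{k-1})\ge0$, and let $V=\int_0^1ds/\phi_\theta$. For a sequence that settles, $\sum_k\kappa_k/\phi_\theta(s_{k-1})$ differs from $V$ by at most $(5/H)(H/4-H/5)<1$. Its settling time thus differs by less than $1$ from $V$ plus its total loss.

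The sequence of largest admissible increments has zero loss except in its first $5q$ steps and its last step. Hence $H/5\le T^*\le V+5q+2\le H$.

Fix a rule. We may assume that it settles almost surely for every $\theta$. Choose $\theta$ uniformly at random and consider the cell $[(i-1)/M,i/M)$. Fix the randomness of the rule and all bits other than $\theta_i$. The executions with $\theta_i=0$ and $\theta_i=1$ agree until a test has different outcomes in them. Such a test is made from a point of the cell, and it is a rejection for $\theta_i=0$. There are two cases.
\begin{itemize}
\item The first such test is made from the first three quarters of the cell. Then, for $\theta_i=0$, the increment drops to zero, and the next $q$ increments are at most $q\alpha=1/H$ each. Together they cover at most $q/H\le M^{-3}<1/(4M)$. These $q$ steps therefore start in the cell, and each loses at least $3/4$.
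\item No such test is made from the first three quarters. Then, for $\theta_i=1$, every step that starts in the middle half of the cell also obeys the speed limit for $\theta_i=0$. As $\zeta\ge9/256$ on $[1/4,3/4]$, each such step loses at least $1/(150M^2)$. There are at least $\lfloor H/(10M)\rfloor\ge H/(20M)$ of them. Their total loss is at least $H/(3000M^3)\ge q/3000$.
\end{itemize}
So the steps that start in any given cell have expected total loss at least $q/6000$. Averaged over $\theta$, the expectation of $T-T^*$ is at least $Mq/6000-5q-3$. For large $c_1$, this is at least $c_0q^{2/3}H^{1/3}$, and some $\theta$ attains at least the average.
\end{proof}

\begin{rmk}
On this family, Theorem~\ref{thm:main} with $\chi=100q$ gives $T\le T^*+O(q^{2/3}H^{1/3}\log^6H)$. The two bounds match up to logarithms. If $H$ is a fixed large multiple of $q$, then $T^*$ is of order $\epsilon^{-1/2}$, and every pass/fail rule loses a fixed fraction of $T^*$ on some member. The threshold $\epsilon^{-1/2}$ in Remark~\ref{rmk:tuning} is therefore also sharp up to logarithms.
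\end{rmk}

\subsection{Comparison to saturating reference sequences}
The benchmark $T^*$ excludes saturating plans. The last example shows that this exclusion is necessary. Take
\[
A=\operatorname{diag}(0,1),\quad B=C=R=I_2,\quad Q=\operatorname{diag}(1,\tfrac12),\quad \mathcal U=[-2,2]\times[-\tfrac1{10},\tfrac1{10}],
\]
with $v_0=0$, $r=(1,1)$, $\NM=1$ and $\NRG=10$. Then $P=I_2$ and $K=\operatorname{diag}(0,\frac12)$.

\begin{thm}\label{thm:sat}
For this plant and every $H\ge100$, there is a family of convex sets $\mathcal Z$ of mixed state and input constraints, each with $\chi_*\le2$ and margin $1/(2H)$, with the following properties. On every member, some sequence of accepted increments settles in two steps. For every pass/fail rule, there is a member on which $T>H/80$ with probability at least $1/2$.
\end{thm}
\begin{proof}
For $\theta\in[0.6,0.7]$, put $\Lambda=(\theta-1/H)/(\theta-1/5)\ge4/3$. Let $\mathcal Z$ consist of the $(x,u)\in[-2,2]^2\times\mathcal U$ with
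\[
u^{(1)}-x^{(1)}\le\min\{\theta,\ 1/H+\Lambda\eta\},\qquad \eta=u^{(1)}-x^{(2)}-2u^{(2)} .
\]
This set is convex. On LQR responses $\eta=0$, which gives $c=1/H$ and $d=1/(\sqrt2H)$.

A plan for the reference $s$ uses $u^{(1)}=s$, and $u^{(2)}=(s-x^{(2)})/2$ clipped to $[-\frac1{10},\frac1{10}]$. Along any execution, $0\le s-x^{(2)}\le1$. Every plan therefore reaches the MOAS within nine steps, and $\eta=(s-x^{(2)}-1/5)^+$ along it. Writing $z=s_{k-1}-x_k^{(2)}$, a positive proposal $\kappa$ is accepted exactly when
\begin{equation}\label{eq:needle}
\kappa\le\min\big\{\theta,\ 1/H+\Lambda(z+\kappa-1/5)^+\big\}.
\end{equation}
The proposal $\kappa=\theta$ satisfies \eqref{eq:needle} at $k=1$, where $z=0$. The proposal $\kappa=1-\theta$ then satisfies it at $k=2$, where $z+\kappa=9/10$. This sequence settles in two steps.

Now consider a pass/fail rule. Proposals of size at most $1/H$ are never rejected. As long as no larger proposal has been accepted, we have $z\le1/H$. For $\kappa>1/H$, condition \eqref{eq:needle} requires $\kappa\le\theta$ and $(\Lambda-1)(\theta-\kappa)\le\Lambda z$, and hence $\theta\in[\kappa,\kappa+4/H]$.

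Until a proposal larger than $1/H$ is accepted, the execution agrees with the one in which all such proposals are rejected. That execution does not depend on $\theta$. For uniformly random $\theta$, each of its proposals satisfies $\theta\in[\kappa,\kappa+4/H]$ with probability at most $40/H$. With probability at least $1/2$, none of the first $\lfloor H/80\rfloor$ proposals does, and the reference is then still at most $1/80$. Averaging over $\theta$ gives the required member.
\end{proof}

\section{Conclusion}
A change in the increment rule turns the finite-time convergence of RGMPC into a comparison with the fastest unsaturated reference sequence, still with one uMPC solution and one test per step. When the tuning parameter dominates the shape ratio of the comparison set, the coefficient of the benchmark time is one. The remaining term has the smallest order possible for pass/fail rules in the worst case, up to logarithms, and the benchmark cannot be extended to saturating sequences.

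The results concern disturbance-free plants and references that move monotonically along a fixed segment. The constants and logarithmic factors have not been optimized, and no advantage is claimed for short maneuvers.

\end{document}
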